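# When Do Compression Ratios Multiply? Two-Way Error Feedback for Muon and Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** EF21-Muon compresses the model on its way to the workers and the gradients on their way back. Its guarantees pay the product of the two compression ratios in every norm, and a further dimension factor when the compressor does not fit the norm. We determine which of these costs are real. With Top$K$ at ratio $\tau$ on both links, the worst-case slowdown in $\ell_p$ geometry is $\Theta(\tau)$ for $p<2$, $\Theta(\tau\log\tau)$ for $p=2$, and $\Theta(\tau^{2-2/p})$ for $2<p<\infty$. The previous bound was $\mathcal O(\tau^2)$, even in the Euclidean case. For Muon's spectral norm on matrices with smaller side $r$, the slowdown is $\Theta(r\tau\log\tau)$, so the product of the ratios disappears but the dimension factor is necessary. Low-rank compression behaves in the opposite way: it has no dimension factor, and the product is necessary up to $\sqrt{\log\tau}$. The algorithm is unchanged throughout. The upper bounds rest on a finite-memory property of Top$K$ and on variation inequalities from harmonic analysis. The lower bounds are smooth problems on which any substantially larger stepsize fails to converge.

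## 1 Introduction

Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) take steepest descent steps in non-Euclidean norms. Gruntkowska et al. (2025) made this family communication-efficient. Their method, EF21-Muon, solves

$$\min_{X\in\mathbb R^d}\Big\{f(X):=\frac1n\sum_{j=1}^n f_j(X)\Big\},$$

where worker $j$ holds $f_j$. It combines two error feedback loops: EF21 (Richtárik et al., 2021) from the workers to the server (w2s), and EF21-P (Gruntkowska et al., 2023) from the server to the workers (s2w).

### 1.1 Two Links, Two Prices

Suppose that s2w messages are shortened by a factor $\tau_P$ and w2s messages by a factor $\tau_D$. The known analysis multiplies the number of rounds by $\tau_P\tau_D$. With equal ratios $\tau$, the bound on total communication is then $\tau$ times *worse* than without compression.

There is a second price. For Euclidean compressors such as Top$K$, the analysis passes through norm equivalence. In the spectral norm, on matrices with smaller side $r$, the slowdown becomes $r\tau_P\tau_D$ (Gruntkowska et al., 2025, Theorem 5 and Remark 23).

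### 1.2 The Norm Decides

In EF21-Muon, one loop works in the primal space and the other in the dual space, with the gradient map between them. The product bound treats all pairs of dual norms alike. We ask:

> *Do the two compression ratios of EF21-Muon really multiply, and does the answer depend on the norm?*

Our **contributions** are summarized in Table 1.

1. **A phase transition at the Euclidean norm.** With Top$K$ in $\ell_p$ geometry, the ratios add for $p<2$. For $p>2$ they also interact through $(\tau_P\tau_D)^{1-1/p}$. At $p=2$ the interaction is $\sqrt{\tau_P\tau_D}\log\min\{\tau_P,\tau_D\}$ (Theorem 1).

2. **Better guarantees for Muon.** The slowdown $r\tau^2$ improves to $r\tau\log\tau$ for Top$K$ and to $\tau^2$ for Rank$K$ (Theorems 1 and 2). The Top$K$ result extends to stochastic gradients with momentum (Theorem 3).

3. **Matching lower bounds.** When the s2w budget is at least the w2s budget, the exponents, the logarithm and the factor $r$ are all necessary (Theorem 4 and Corollary 5).

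**Table 1.** Factor multiplying the uncompressed round complexity when $\tau_P=\tau_D=\tau$. "Previous" refers to Gruntkowska et al. (2025). Tightness holds in the parameter ranges of Theorem 4.

| Norm | Compressor | Previous | This work | Tight |
|---|---|---|---|---|
| $\ell_p$, $1<p<2$ | Top$K$ | $\tau^2$ | $\tau$ | yes |
| $\ell_2$ | Top$K$ | $\tau^2$ | $\tau\log\tau$ | yes |
| $\ell_p$, $2<p<\infty$ | Top$K$ | $\tau^2$ | $\tau^{2-2/p}$ | yes |
| $\ell_\infty$ | Top$K$ | depends on $d$ | $\tau^2$ | up to $\sqrt{\log\tau}$ |
| spectral | Top$K$ | $r\tau^2$ | $r\tau\log\tau$ | yes |
| spectral | Rank$K$ | $r\tau^2$ | $\tau^2$ | up to $\sqrt{\log\tau}$ |

### 1.3 Outline

Section 2 recalls the method, and Section 3 explains the origin of the three regimes. Sections 4 and 5 state the upper and lower bounds. Related work is discussed in Appendix A, and the proofs are in Appendices B–D.

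## 2 Background

We equip $\mathbb R^d$ with a norm $\|\cdot\|$, whose dual is $\|\cdot\|_\star$. The $\ell_p$ norm $\|\cdot\|_p$ is taken entrywise for matrices, and $1/p+1/q=1$. We write $\log$ for $\log_2$. The positive constants $c,C$ are absolute, and $c_p,C_p$ depend only on $p$. Their values may change from line to line.

**The step.** The sharp operator is $G^\sharp\in\arg\max_X\{\langle G,X\rangle-\frac12\|X\|^2\}$. It satisfies $\|G^\sharp\|=\|G\|_\star$ and $\langle G,G^\sharp\rangle=\|G\|_\star^2$. Among several maximizers we take the one of least Euclidean norm. For the spectral norm this gives Muon's direction, $G^\sharp=\|G\|_\star UV^\top$, where $G=U\Sigma V^\top$ is the compact SVD.

**The compressors.** Top$K$ keeps the $K$ entries of largest magnitude and breaks ties by a fixed order of the coordinates. Its *ratio* is $\tau=\lceil d/K\rceil$. On $r\times r'$ matrices with $r\le r'$, Rank$K$ is the truncated SVD with deterministic tie-breaking, and its ratio is $\tau=\lceil r/K\rceil$. The server uses a compressor $\mathcal C_P$ with parameters $K_P,\tau_P$. The workers use $\mathcal C_D$ with parameters $K_D,\tau_D$.

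**Algorithm 1** (EF21-Muon; Gruntkowska et al., 2025). Choose $\gamma>0$ and $\beta\in(0,1]$. Set $W^0=X^0$ and $G_j^0=M_j^0=\nabla f_j(X^0;\xi_j^0)$. With $G^k:=\frac1n\sum_jG_j^k$, iterate

$$\begin{aligned}
X^{k+1}&=X^k-\gamma (G^k)^\sharp,\\
W^{k+1}&=W^k+\mathcal C_P(X^{k+1}-W^k),\\
M_j^{k+1}&=(1-\beta)M_j^k+\beta\nabla f_j(W^{k+1};\xi_j^{k+1}),\\
G_j^{k+1}&=G_j^k+\mathcal C_D(M_j^{k+1}-G_j^k).
\end{aligned}$$

The *deterministic* method uses exact gradients and $\beta=1$.

## 3 Two Trackers in Series

The *Top$K$ tracker* of a sequence $y^0,y^1,\dots$ is defined by

$$z^0=y^0,\qquad z^k=z^{k-1}+\mathrm{Top}K(y^k-z^{k-1}).$$

In Algorithm 1, $W$ tracks $X$ and $G_j$ tracks $M_j$. The contraction argument bounds a tracker's error by $\tau$ times the speed of its input. It bounds the speed of the output by the same quantity. Applying it twice gives $\tau^2$.

This argument ignores the fact that successive jumps of $W$ occur in different coordinates. The following informal count, made rigorous in Appendix B, takes this into account. Let $X$ move at unit speed in $\ell_p$.

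- **Role of the s2w loop.** During $m\le\tau$ rounds, a fraction $m/\tau$ of the coordinates is refreshed, each by $\tau$ rounds' worth of motion. So $W$ moves by about $\tau(m/\tau)^{1/p}$.
- **Role of the gradient.** The gradient map passes this bound on to $\ell_q$, but it may mix the coordinates arbitrarily.
- **Role of the w2s loop.** Its error is controlled by the last $\tau$ rounds. These contain $\tau/m$ stretches of length $m$, whose contributions combine in $\ell_q$.

Time scale $m$ therefore contributes $\tau(\tau/m)^{1/q-1/p}$. For $p<2$ the longest scale dominates, and for $p>2$ the shortest one does. For $p=2$, all $\log\tau$ dyadic scales contribute equally.

## 4 Convergence Results

**Assumption 1.** We have $f^\star:=\inf f>-\infty$. We write $\delta^0:=f(X^0)-f^\star$.

**Assumption 2.** The function $f$ is $L$-smooth, that is, $\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$ for all $X,Y$. Each $f_j$ is $L_j$-smooth. We set $\bar L:=\frac1n\sum_jL_j$ and assume without loss of generality that $L\le\bar L$.

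Fix any $p\in[1,\infty]$ and constants with $\underline\rho\|X\|\le\|X\|_p\le\bar\rho\|X\|$. By duality, $\underline\rho\|G\|_q\le\|G\|_\star\le\bar\rho\|G\|_q$. Put $\kappa:=\bar\rho/\underline\rho$ and

$$\Gamma:=\kappa(\tau_P+\tau_D)+\kappa^2\cdot\begin{cases}\tau_P+\tau_D,&1\le p<2,\\ \sqrt{\tau_P\tau_D}\,\log\min\{\tau_P,\tau_D\},&p=2,\\ (\tau_P\tau_D)^{1-1/p},&2<p\le\infty.\end{cases}\tag{1}$$

For the $\ell_p$ norm, $\kappa=1$. For the spectral norm we take $p=2$ and $\kappa=\sqrt r$.

### 4.1 Deterministic Setting

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run the deterministic method with Top$K$ on both links and $\gamma\le c_p/(\bar L\Gamma)$. Then, for every $N\ge1$,*

$$\frac1N\sum_{k=0}^{N-1}\|\nabla f(X^k)\|_\star^2\le\frac{4\delta^0}{\gamma N}.\tag{2}$$

In the Euclidean case with equal ratios, $\mathcal O(\tau\log\tau\cdot\bar L\delta^0/\varepsilon^2)$ rounds suffice to reach gradient norm $\varepsilon$. The earlier bounds for EF21-Muon, EF21-BC (Fatkhullin et al., 2021) and Byz-EF21-BC (Rammal et al., 2024) have $\tau^2$ in place of $\tau\log\tau$. The bound on the number of transmitted coordinates is now within $\mathcal O(\log\tau)$ of its value for $\tau=1$.

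**Theorem 2.** *Let Assumptions 1 and 2 hold in the spectral norm. Run the deterministic method with Rank$K$ on both links and $\gamma\le c/(\bar L\tau_P\tau_D)$. Then (2) holds.*

This does not follow from the contraction analysis. The nonzero singular values of a Muon step are all equal, so Rank$K$ need not reduce its spectral norm at all.

### 4.2 Stochastic Setting

**Assumption 3.** The samples $\xi_j^k$ are independent. For every $X$, the estimator $\nabla f_j(X;\xi_j)$ is unbiased and $\mathbb E\|\nabla f_j(X;\xi_j)-\nabla f_j(X)\|_2^2\le\sigma^2$.

**Theorem 3.** *Let Assumptions 1–3 hold, and take $p=2$ in (1). Run Algorithm 1 with Top$K$ on both links and $\gamma\le c\,(L/\beta+\bar L\Gamma)^{-1}$. Then*

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla f(X^k)\|_\star^2\le\frac{4\delta^0}{\gamma N}+C\bar\rho^2\sigma^2\Big(\frac1{n\beta}+\tau_D\log^2\tau_D\Big)\Big(\beta^2+\frac1N\Big).$$

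Compared with Gruntkowska et al. (2025, Theorem 5), the stepsize condition has $\Gamma$ in place of the product, and it has no factor $\kappa$ on $L/\beta$. The leading noise term $\bar\rho^2\sigma^2\beta/n$ is the same. Among the remaining terms, $\tau_D^2\beta^3$ disappears, while $\tau_D\beta^2$ acquires a factor $\log^2\tau_D$.

## 5 Lower Bounds

We consider the deterministic method in three settings, each with a number $\underline\Gamma$.

- **(a)** The $\ell_p$ norm with $1\le p<\infty$, Top$K$, and $K_D\le K_P\le d/8$. Here $\underline\Gamma:=\Gamma$ with $\kappa=1$.
- **(b)** The spectral norm on $\mathbb R^{r\times8r}$ and Top$K$. The numbers $r,K_D,K_P$ are powers of two, $r\le K_D\le r^2$, and either $K_D\le K_P\le r^2$ or $K_P=d$. Here $\underline\Gamma:=\Gamma$ with $p=2$ and $\kappa=\sqrt r$.
- **(c)** Either the $\ell_\infty$ norm with Top$K$ and $K_D\le K_P\le d/8$, or the spectral norm with Rank$K$ and $K_D\le K_P\le r/8$. Here $\underline\Gamma:=\tau_P\tau_D/\sqrt{\log\tau_P}$.

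The shape in (b) is only a convenience. Padding with zeros gives square matrices at the cost of constant factors.

**Theorem 4.** *Let $n\ge2$ and $L>0$. In each setting, for every $\gamma\ge C_p/(L\underline\Gamma)$, there are $L$-smooth functions $f_1,\dots,f_n$ satisfying Assumption 1 for which $\inf_{k\ge0}\|\nabla f(X^k)\|_\star>0$. The constant is absolute in (b) and (c).*

To turn this into a complexity bound, consider all problems with $L_j\le L$ and $\delta^0\le\delta$. Let $N^\star(\varepsilon)$ be the worst-case number of rounds needed to reach $\|\nabla f(X^k)\|_\star\le\varepsilon$, minimized over constant stepsizes.

**Corollary 5.** *Let $n\ge2$ and $\varepsilon^2\le cL\delta/\tau_D$. In each setting, $N^\star(\varepsilon)\ge c_p\underline\Gamma L\delta/\varepsilon^2$. Hence $N^\star(\varepsilon)=\Theta(\Gamma L\delta/\varepsilon^2)$ in (a) and (b), with constants depending only on $p$.*

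For Muon with Top$K$, the exact slowdown in setting (b) is therefore

$$\Theta\big(\sqrt r\,\tau_D+r\sqrt{\tau_P\tau_D}\,\log\tau_P\big).$$

The experiments of Gruntkowska et al. (2025) compress only the w2s link. In that configuration Top$K$ costs $\Theta(\sqrt r\,\tau_D)$ in the worst case, whereas Rank$K$ costs $\mathcal O(\tau_D)$.

With equal ratios, *two-way Top$K$ removes the worst-case advantage of spectral steps*. Indeed, a function that is $L$-smooth in the spectral norm is also $L$-smooth in the Euclidean norm, and $\|G\|_\star^2\le r\|G\|_2^2$. By Theorem 1, plain Euclidean steps reach the same nuclear-norm accuracy in $\mathcal O(r\tau\log\tau\cdot L\delta/\varepsilon^2)$ rounds.

**Limitations.** The lower bounds concern Algorithm 1 with a constant stepsize, heterogeneous nonconvex objectives and $K_D\le K_P$. They do not constrain other algorithms. In setting (c), a gap of $\sqrt{\log\tau_P}$ remains open. All results are worst-case statements for a single block of parameters.

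# Appendix

## A Related Work

### A.1 Error Feedback

Error feedback goes back to Seide et al. (2014). Stich and Karimireddy (2019) developed its analogy with delayed updates, of which Lemma 2 is a pathwise form for Top$K$. The momentum mechanism in Algorithm 1 comes from Fatkhullin et al. (2023). For one-way Euclidean EF21, Richtárik et al. (2024) obtained the dependence on the arithmetic mean $\bar L$.

Huang et al. (2022) avoid the product of the ratios, up to logarithms, with a different method that exchanges many compressed messages per gradient evaluation. Zou et al. (2022) study two-way Top$K$ SGD with classical error feedback. Berg Thomsen et al. (2025, 2026) give tight Euclidean analyses of one-way error feedback under a contraction assumption. To our knowledge, no earlier work determines the cost of combining primal and dual error feedback, or shows that this cost depends on the norm.

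### A.2 Compressed Muon

Qian et al. (2026) combine Gluon with compression and variance reduction. Smirnova and Kravatskiy (2026) instantiate EF21-Muon with the scaled sign and point out the rank factor in the resulting guarantee. Theorem 4 shows that, for Top$K$, such a factor is a property of the method itself.

Smirnova and Kravatskiy also prove divergence when error feedback is applied to the orthogonalized direction, using an oscillation that masks a small persistent signal. Our construction shares this masking idea. It also exploits disagreement between workers, as do the examples of Beznosikov et al. (2020) for Top$K$ without error feedback.

### A.3 Variation Inequalities

The analytic tools we use are classical. Lemma 6 is the Rademacher–Menshov dyadic argument in its variational form (Lewko and Lewko, 2012). Lemma 7 is a discrete version of the Christ–Kiselev (2001) principle; see Oberlin et al. (2012) for a variational version. The Hilbert-type matrix in Section C.3 comes from the standard proof that the Rademacher–Menshov logarithm is sharp (Kashin and Saakyan, 1989). Our contribution is the connection of these tools to error feedback, in both the upper and the lower bounds.

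## B Convergence Analysis

We extend all sequences to be constant for $k\le0$. In these rounds a tracker is regarded as selecting $K$ zero entries. Fix $N$ and define

$$\mathcal N(a):=\Big(\sum_{k=0}^{N-1}\|a^k\|^2\Big)^{1/2},\qquad(\partial_my)^k:=y^k-y^{k-m},\qquad D:=\mathcal N(\partial_1X).$$

The quantities $\mathcal N_\star$ and $\mathcal N_p$ are defined in the same way from $\|\cdot\|_\star$ and $\|\cdot\|_p$. Delaying a sequence that vanishes for $k\le0$ increases none of them. In particular, $\mathcal N(\partial_my)\le m\,\mathcal N(\partial_1y)$. Infinite exponents are read as maxima, and *dyadic* means a power of two, including $1$.

### B.1 Descent Lemma

The following is the summed form of Lemma 1 of Gruntkowska et al. (2025).

**Lemma 1.** *If Assumptions 1 and 2 hold and $\gamma\le1/(4L)$, then*

$$\frac\gamma4\sum_{k=0}^{N-1}\|\nabla f(X^k)\|_\star^2\le\delta^0+\frac{3\gamma}2\,\mathcal N_\star\big(\nabla f(X)-G\big)^2-\frac{D^2}{8\gamma}.$$

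*Proof.* Let $a=\|\nabla f(X^k)-G^k\|_\star$ and $g=\|G^k\|_\star$. Smoothness gives

$$f(X^{k+1})\le f(X^k)-\gamma g^2+\gamma ag+\tfrac L2\gamma^2g^2.$$

Use $ag\le a^2+g^2/4$ and $g^2/2\ge\|\nabla f(X^k)\|_\star^2/4-a^2/2$. Then substitute $\gamma g=\|X^{k+1}-X^k\|$ and sum over $k$. ∎

### B.2 Auxiliary Lemmas

The *$q$-variation* of a real sequence $u$ on an interval is the maximum of $(\sum_l|u^{k_l}-u^{k_{l-1}}|^q)^{1/q}$ over $k_0<k_1<\cdots$ in that interval. For a vector sequence $y$, let $V^k\in\mathbb R^d$ list the $q$-variations of its coordinates on $\{k-\tau+1,\dots,k\}$. Set

$$\mathcal V_{q,\tau}(y):=\mathcal N_q(V).$$

This is a seminorm in $y$, and delaying $y$ does not increase it.

In Lemmas 2 and 3, $z$ is the Top$K$ tracker of an arbitrary sequence $y$, the error is $e:=y-z$, and $\tau=\lceil d/K\rceil$.

**Lemma 2** (Finite memory). *For every $q\in[1,\infty]$ and every $k$,*

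$$\|e^k\|_q\le2\|V^k\|_q\le2\sum_{l=k-\tau+2}^k\|y^l-y^{l-1}\|_q.$$

*Consequently, $\mathcal N_q(e)\le2\mathcal V_{q,\tau}(y)\le2\tau\,\mathcal N_q(\partial_1y)$.*

*Proof.* If coordinate $i$ is selected in round $l$, then $z_i^l=y_i^l$. Let $U$ be the set of coordinates that are never selected in $J=\{k-\tau+1,\dots,k\}$. For $i\notin U$ we have $|e_i^k|\le V_i^k$.

Let $\theta$ be the smallest magnitude sent during $J$, and let $l$ be a round in which it is sent. Greedy selection gives $\|e^l\|_\infty\le\theta$. Hence, for $i\in U$,

$$|e_i^k|=|e_i^l+y_i^k-y_i^l|\le\theta+V_i^k.$$

There are $\tau K\ge d$ selections during $J$, and exactly $d-|U|$ of them select a coordinate for the first time in $J$. So at least $|U|$ of them are repeats. A repeat sends the increment of its coordinate between two consecutive selections in $J$, and this increment has magnitude at least $\theta$. Therefore $\|\theta\mathbf 1_U\|_q\le\|V^k\|_q$, which proves the first inequality.

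The second inequality holds because $q$-variation is at most total variation. ∎

**Lemma 3** (Regularity of the output).

*(i) Let $a<b$ and $v_i:=\sum_{k=a+1}^b|z_i^k-z_i^{k-1}|$. For every $p\in[1,\infty]$,*

$$\|v\|_p\le\|e^a\|_p+\sum_{k=a+1}^b\|y^k-y^{k-1}\|_p.$$

*(ii) For $p\ge2$ and $m\ge1$,*

$$\mathcal N_p(\partial_me)\le5\tau\min\{1,m/\tau\}^{1/p}\,\mathcal N_p(\partial_1y).$$

*Proof.* (i) The message and the new error have disjoint supports, so

$$|z_i^k-z_i^{k-1}|+|e_i^k|=|y_i^k-z_i^{k-1}|\le|e_i^{k-1}|+|y_i^k-y_i^{k-1}|.$$

Sum over $k$ and take the $\ell_p$ norm.

(ii) For $m>\tau$, use $\mathcal N_p(\partial_me)\le2\mathcal N_p(e)$ and Lemma 2.

Now let $m\le\tau$. Freezing $y$ after round $N-1$ changes neither the earlier values of $z$ nor the right-hand side. We may therefore take $N=\infty$. All sums remain finite, because $e$ eventually vanishes by Lemma 2.

Put $b=\lceil\tau/m\rceil$, so that $bm\le2\tau$. Hölder's inequality and part (i) give

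$$\begin{aligned}\Big(\sum_{l=0}^{b-1}\|(\partial_mz)^{k-lm}\|_p^2\Big)^{1/2}&\le b^{\frac12-\frac1p}\Big(\sum_{l=0}^{b-1}\|(\partial_mz)^{k-lm}\|_p^p\Big)^{1/p}\\&\le b^{\frac12-\frac1p}\Big(\|e^{k-bm}\|_p+\sum_{l=0}^{bm-1}\|(\partial_1y)^{k-l}\|_p\Big).\end{aligned}$$

Take the $\ell_2$ norm over $k$ and apply Lemma 2:

$$\sqrt b\;\mathcal N_p(\partial_mz)\le b^{\frac12-\frac1p}\cdot4\tau\,\mathcal N_p(\partial_1y).$$

Thus $\mathcal N_p(\partial_mz)\le4\tau(m/\tau)^{1/p}\mathcal N_p(\partial_1y)$. Finally, $\mathcal N_p(\partial_my)\le m\,\mathcal N_p(\partial_1y)$ and $m\le\tau(m/\tau)^{1/p}$. ∎

**Lemma 4** (Passing through the gradient). *Let Assumption 2 hold, and let $X$ be any sequence with Top$K_P$ tracker $W$. Put $E:=X-W$ and $y_j^k:=\nabla f_j(W^k)$. Then*

$$\mathcal N(E)\le2\kappa\tau_PD,\qquad\bar\rho\,\mathcal V_{q,\tau_D}(y_j)\le C_pL_j\Gamma D.$$

*Proof.* The first bound follows from Lemma 2 in $\ell_p$ and norm equivalence. For the second we may assume $\tau_D\ge2$, since otherwise the left-hand side is zero.

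**Case I: $p<2$.** Fix $k$ and put $a=k-\tau_D+1$. For $a\le l\le k$, define

$$w_l:=\sum_{i=1}^d\Big(\sum_{u=a+1}^l|W_i^u-W_i^{u-1}|\Big)^p.$$

Since $(s-t)^p\le s^p-t^p$ for $s\ge t\ge0$, we have $\|W^{l'}-W^l\|_p^p\le w_{l'}-w_l$ for $l<l'$. Smoothness then gives

$$\|y_j^{l'}-y_j^l\|_q\le L_j\underline\rho^{-2}(w_{l'}-w_l)^{1/p}.$$

As $p<q$, Lemma 7 yields $\|V^k\|_q\le C_pL_j\underline\rho^{-2}w_k^{1/p}$. By Lemmas 3(i) and 2,

$$w_k^{1/p}\le2\bar\rho\sum_{l=0}^{\tau_P+\tau_D-1}\|(\partial_1X)^{k-l}\|.$$

Taking the $\ell_2$ norm over $k$ proves the claim.

**Case II: $p\ge2$.** Smoothness, the identity $W=X-E$ and Lemma 3(ii) give

$$\bar\rho\,\mathcal N_q(\partial_my_j)\le\kappa L_j\Big(m+5\kappa\tau_P\min\{1,m/\tau_P\}^{1/p}\Big)D.\tag{3}$$

For $p=\infty$, combine (3) at $m=1$ with $\mathcal V_{1,\tau_D}(y_j)\le\tau_D\mathcal N_1(\partial_1y_j)$.

For finite $p$, apply Lemma 6 to each window. At scale $m$ there are at most $\tau_D/m$ increments, each at a fixed lag from $k$. Since $q\le2$, the $\ell_q$ sum of their norms is at most $(\tau_D/m)^{1/q-1/2}$ times the $\ell_2$ sum. Taking the $\ell_2$ norm over $k$ shows that every sequence $y$ satisfies

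$$\mathcal V_{q,\tau_D}(y)\le2\sum_{m<\tau_D\text{ dyadic}}(\tau_D/m)^{1/q}\,\mathcal N_q(\partial_my).\tag{4}$$

Insert (3) into (4). The term $m$ contributes

$$2\kappa L_jD\,\tau_D\sum_m(m/\tau_D)^{1/p}\le C_p\kappa L_j\tau_DD.$$

The other term contributes $10\kappa^2L_jDS$, where

$$S:=\sum_{m<\tau_D\text{ dyadic}}(\tau_D/m)^{1/q}\,\tau_P\min\{1,m/\tau_P\}^{1/p}.$$

If $p>2$, then $S\le(\tau_P\tau_D)^{1/q}\sum_mm^{1/p-1/q}\le C_p(\tau_P\tau_D)^{1/q}$.

If $p=2$ and $\tau_P\ge2$, then

$$S=\sqrt{\tau_P\tau_D}\sum_m\min\{1,\sqrt{\tau_P/m}\}\le C\sqrt{\tau_P\tau_D}\,\log\min\{\tau_P,\tau_D\}.$$

If $\tau_P=1$, then $E=0$, and the second term of (3) can be dropped. ∎

### B.3 Deterministic Setting

*Proof of Theorem 1.* Write

$$\nabla f(X^k)-G^k=\big(\nabla f(X^k)-\nabla f(W^k)\big)+\frac1n\sum_j(y_j^k-G_j^k).\tag{5}$$

Since $G_j$ tracks $y_j$, Lemmas 2 and 4 give

$$\mathcal N_\star\big(\nabla f(X)-G\big)\le L\,\mathcal N(E)+\frac{2\bar\rho}n\sum_j\mathcal V_{q,\tau_D}(y_j)\le C_p\bar L\Gamma D.$$

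For $\gamma\le c_p/(\bar L\Gamma)$, the last two terms in Lemma 1 have a nonpositive sum. This proves (2). ∎

*Proof of Theorem 2.* Let $s_i$ denote the $i$th singular value, with $s_i=0$ for $i>r$, and let $E=X-W$. By Weyl's inequality,

$$s_i(E^k)=s_{i+K_P}\big(E^{k-1}+X^k-X^{k-1}\big)\le s_{i+K_P}(E^{k-1})+\|X^k-X^{k-1}\|.$$

Starting from $i=1$, the index exceeds $r$ after $\tau_P$ applications. Hence $\mathcal N(E)\le\tau_PD$, and so $\mathcal N(\partial_1W)\le3\tau_PD$.

Rank$K_D$ removes at least a fraction $1/\tau_D$ of the nuclear norm. Thus $e_j^k:=\nabla f_j(W^k)-G_j^k$ satisfies

$$\|e_j^k\|_\star\le(1-1/\tau_D)\big(\|e_j^{k-1}\|_\star+L_j\|W^k-W^{k-1}\|\big),$$

which gives $\mathcal N_\star(e_j)\le3L_j\tau_P\tau_DD$. Conclude with (5) and Lemma 1 as before. ∎

### B.4 Stochastic Setting

*Proof of Theorem 3.* Keep $y_j^k=\nabla f_j(W^k)$, and let $\zeta_j^k:=\nabla f_j(W^k;\xi_j^k)-y_j^k$. Then $M_j=\bar y_j+\Xi_j$, where

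$$\bar y_j^k:=\sum_{l\ge0}\beta(1-\beta)^ly_j^{k-l},\qquad\Xi_j^0:=\zeta_j^0,\qquad\Xi_j^k:=(1-\beta)\Xi_j^{k-1}+\beta\zeta_j^k\quad(k\ge1).$$

Let $\bar y$ and $\Xi$ denote the averages over $j$.

**Step I: A pathwise bound.** We have

$$\nabla f(X)-G=\big(\nabla f(X)-\bar y\big)-\Xi+\frac1n\sum_j(M_j-G_j).$$

By smoothness and Lemma 4,

$$\mathcal N_\star\big(\nabla f(X)-\bar y\big)\le L\sum_{l\ge0}\beta(1-\beta)^l\big(lD+\mathcal N(E)\big)\le L\big(1/\beta+2\kappa\tau_P\big)D.$$

The sequence $\bar y_j$ is a convex combination of delays of $y_j$, so $\mathcal V_{2,\tau_D}(M_j)\le\mathcal V_{2,\tau_D}(y_j)+\mathcal V_{2,\tau_D}(\Xi_j)$. Lemmas 2 and 4 now give

$$\mathcal N_\star\big(\nabla f(X)-G\big)\le C(L/\beta+\bar L\Gamma)D+\bar\rho Y,\qquad Y:=\mathcal N_2(\Xi)+\frac2n\sum_j\mathcal V_{2,\tau_D}(\Xi_j).$$

By Lemma 1 and the stepsize condition,

$$\sum_{k=0}^{N-1}\|\nabla f(X^k)\|_\star^2\le\frac{4\delta^0}\gamma+12\bar\rho^2Y^2.\tag{6}$$

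**Step II: The noise.** The $\zeta_j^k$ are martingale differences, conditionally independent across workers. Hence $\mathbb E\|\Xi_j^k\|_2^2\le\sigma^2\big((1-\beta)^{2k}+\beta\big)$. With $B:=\sigma^2(1+N\beta^2)$, we obtain

$$\mathbb E\,\mathcal N_2(\Xi_j)^2\le B/\beta,\qquad\mathbb E\,\mathcal N_2(\Xi)^2\le B/(n\beta).$$

For $m'=\min\{m,k\}$,

$$(\partial_m\Xi_j)^k=\big((1-\beta)^{m'}-1\big)\Xi_j^{k-m'}+\beta\sum_{l=k-m'+1}^k(1-\beta)^{k-l}\zeta_j^l.$$

The two terms are orthogonal in expectation, and the square of the first coefficient is at most $\min\{1,\beta m\}$. Treating $k<m$ and $k\ge m$ separately gives

$$\mathbb E\,\mathcal N_2(\partial_m\Xi_j)^2\le m\sigma^2+mB+Nm\beta^2\sigma^2=2mB.$$

By (4) and Minkowski's inequality, $\mathbb E\,\mathcal V_{2,\tau_D}(\Xi_j)^2\le8B\tau_D\lceil\log\tau_D\rceil^2$. Taking expectations in (6) completes the proof. ∎

## C Lower Bound Analysis

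We make the server move along a straight line. The resulting motion of $W$ generates gradient changes that fill every w2s message and cancel when averaged over the workers. The server then never learns that the true gradient has changed.

### C.1 The Trajectory

We choose disjoint sets of coordinates $\mathcal M=\bigcup_{l=1}^T\mathcal M_l$, $\mathcal H=\bigcup_{l=1}^{T'}\mathcal H_l$ and $\mathcal Z$. The groups have sizes $|\mathcal M_l|=K_P$ and $|\mathcal H_l|=K_D$. Their numbers satisfy

$$T=2m,\qquad T'\ge m,\qquad\tau_P/16\le T\le\tau_P,\qquad\tau_D/32\le T'\le\tau_D.$$

We also choose $P,Q$ supported on $\mathcal M$, a vector $Z$ supported on $\mathcal Z$, and $\mu>0$, such that

$$P^\sharp=Q,\qquad\|P\|_\star=\|Z\|_\star=1,\qquad\|P\|_\infty,\|Z\|_\infty\le\mu,\qquad\|aP+bZ\|_\star\ge\max\{|a|,|b|\}\tag{7}$$

for all real $a,b$.

**The $\ell_p$ norm, $1\le p\le\infty$.** Let $T$ be the largest even integer with $TK_P\le d/4$. Let $T'=\lfloor TK_P/K_D\rfloor$ and $|\mathcal Z|=|\mathcal M|$. Split $\mathcal M$ into groups that are consecutive in the tie-breaking order. Set

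$$\nu=|\mathcal M|^{-1/p},\qquad\mu=|\mathcal M|^{-1/q},\qquad Q=\nu\mathbf 1_{\mathcal M},\qquad P=\mu\mathbf 1_{\mathcal M},\qquad Z=\mu\mathbf 1_{\mathcal Z}.$$

**Setting (b) with $K_P\le r^2$.** Let $m=2r^2/K_P$, which is even, and let $H$ be an $r\times r$ Hadamard matrix. Cut the $r\times2r$ matrix $H\otimes(1,-1)$ into column blocks $F_1,\dots,F_{m/2}$ of even width $2K_P/r$. Put $F_{m+1-l}:=-F_l$. With $\nu=1/(2\sqrt r)$, the matrix

$$Q_0:=\nu\,[F_1,\dots,F_m,0]\in\mathbb R^{r\times8r}$$

has orthonormal rows. Let $\mathcal M_l$ and $\mathcal M_{m+l}$ be the positions of the positive and the negative entries of block $l$, respectively. Each has $K_P$ elements.

We perturb $Q_0$ to fix the order in which the groups are sent. Let $Q_1$ equal $(m+\frac12-g)Q_0$ on $\mathcal M_g$ and vanish elsewhere. Blocks $l$ and $m+1-l$ are equal in $Q_1$ and opposite in $Q_0$, so $Q_1Q_0^\top=0$. Therefore

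$$Q:=(I+\eta^2Q_1Q_1^\top)^{-1/2}(Q_0+\eta Q_1)=Q_0+\eta Q_1+\mathcal O(\eta^2)$$

has orthonormal rows and is supported on $\mathcal M$. For small $\eta>0$, the magnitudes of its entries decrease strictly from each group to the next. They are also at most $2\nu$, and any two of them on $\mathcal M$ have ratio less than $T/(T-1)$.

Set $P=Q/r$ and $\mu=r^{-3/2}$. Let $Z$ equal $\mu H$ on $r$ unused columns. Let $\mathcal H$ consist of $2r$ further columns, split into $T'=2r^2/K_D$ groups of whole columns. Then (7) holds, its last part because deleting columns cannot increase the nuclear norm.

**The s2w schedule.** Let $X^k=k\gamma Q$, and let $W$ be its tracker. We claim that round $k$ sends exactly the group $\mathcal M_l$ with $l\equiv k\pmod T$.

The residual at coordinate $i$ is $\gamma Q_i$ times its age, the number of rounds since it was last sent (or since round $0$). By induction, ages on $\mathcal M$ never exceed $T$, so an older coordinate always has the larger residual in magnitude. Equal ages in different groups occur only among groups not yet sent, and these are selected in order. This proves the claim. Hence

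$$W^k=\gamma\lambda_k(l)\,Q\quad\text{on }\mathcal M_l,\tag{8}$$

where $\lambda_k(l)$ is the last round in $\{1,\dots,k\}$ congruent to $l$ modulo $T$, or $0$ if there is none. Outside $\mathcal M$ we have $W^k=0$. Also $0\le\langle P,W^k\rangle\le k\gamma$.

In setting (b) with $K_P=d$, we build the same objects with $K_P$ replaced by $K_D$. Then (7) still holds, and $W^k=X^k$. Only Signal 1 below is needed in this case.

### C.2 Jamming the Uplink

Let $h$ be a $1$-smooth function, and let $z$ be the Top$K_D$ tracker of $y^k:=\nabla h(W^k)$. We say that $h$ *jams from round $k_0$* if:

- every $y^k$ is supported on $\mathcal H$, and
- for every $k\ge k_0$, the message $z^k-z^{k-1}$ has $K_D$ entries of magnitude greater than $\mu$.

**Lemma 5.** *Suppose that $h$ jams from round $k_0$, and let $n\ge2$. Then there are $5$-smooth functions $f_1,\dots,f_n$ with $\delta^0\le k_0\gamma+3$ on which the deterministic method, started at $0$, satisfies $\|\nabla f(X^k)\|_\star\ge\frac12$ for all $k$.*

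*Proof.* Put $u_0=k_0\gamma$. Let $\chi(u)$ equal $1$ for $u\le u_0$, equal $\frac12(1+\cos(u-u_0))$ on $[u_0,u_0+\pi]$, and equal $0$ afterwards. Define

$$F(u,v):=-\int_0^u\chi(t)\,dt+(1-\chi(u))\sin v,\qquad f(X):=F\big(\langle P,X\rangle,\langle Z,X\rangle\big).$$

Then $f(0)=0$ and $f\ge-u_0-3$. The gradient of $F$ is Lipschitz, with $|F_{uu}|,|F_{vv}|\le1$ and $|F_{uv}|\le\frac12$ almost everywhere. So $f$ is $3$-smooth by (7).

Choose numbers $a_j$ with $\sum_ja_j=0$ and $1\le|a_j|\le2$, and set $f_j:=f+a_jh$. At any point $X$ supported on $\mathcal M$,

$$\nabla f(X)=-\chi P+(1-\chi)Z,\qquad\chi=\chi(\langle P,X\rangle).\tag{9}$$

We show by induction that the method follows the trajectory of Section C.1 and that $G_j^k=-P+a_jz^k$. This holds for $k=0$. If it holds at $k-1$, then $G^{k-1}=-P$, so $X^k=k\gamma Q$. In round $k$, worker $j$ compresses

$$\big(1-\chi(\langle P,W^k\rangle)\big)(P+Z)+a_j(y^k-z^{k-1}).$$

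For $k<k_0$ the first term is zero. For $k\ge k_0$ it is supported outside $\mathcal H$, and its entries have magnitude at most $\mu$, so none of them is selected. Top$K$ commutes with multiplication by nonzero scalars. The message is therefore $a_j(z^k-z^{k-1})$ in both cases, which completes the induction.

The gradient bound follows from (9) and (7). ∎

### C.3 Three Jamming Signals

Define $x_l(X):=K_D^{-1/q}\langle\mathbf 1_{\mathcal H_l},X\rangle$, with $q=2$ in setting (b). These functionals vanish at every $W^k$.

**Signal 1: a drift (the $\ell_p$ norms and setting (b)).** Let $U:=\mathbf 1_{\mathcal H}/\|\mathbf 1_{\mathcal H}\|_\star$ and

$$h(X):=\tfrac12\langle P,X\rangle\langle U,X\rangle.$$

This function is $1$-smooth, and $y^k=\frac12\langle P,W^k\rangle U$.

The sequence $\langle P,W^k\rangle$ is strictly increasing. For $k\ge T$ its increments are at least $\gamma/2$. Indeed, by (8) they equal $\gamma$ when $\eta=0$ and in the $\ell_p$ case, and they also equal $\gamma$ when $W=X$.

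All coordinates of $\mathcal H$ move together, so the tracker always sends the oldest ones and cycles with period $T'$. From round $T+T'$ on, each sent entry is at least $\gamma T'/(4\|\mathbf 1_{\mathcal H}\|_\star)$.

We have $\|\mathbf 1_{\mathcal H}\|_\star\le1/\mu$ in the $\ell_p$ case and $\|\mathbf 1_{\mathcal H}\|_\star=\sqrt2\,r$ in setting (b). So $h$ jams whenever

$$\gamma\ge\frac{C}{\kappa\tau_D}.\tag{10}$$

**Signal 2: a flicker (the $\ell_p$ norms with $2<p\le\infty$).** Put $R=\gamma T^{1/q}$ and define $b(X)\in\mathbb R^m$ by

$$b_l(X):=K_P^{-1/q}\big\langle\mathbf 1_{\mathcal M_{2l-1}}-\mathbf 1_{\mathcal M_{2l}},X\big\rangle+\gamma T^{-1/p}.$$

By (8), $b_l(W^k)=\gamma T^{-1/p}\big(\lambda_k(2l-1)-\lambda_k(2l)+1\big)$. For $k\ge T$, the last factor equals $T$ if $k\equiv2l-1\pmod T$, and $0$ otherwise. So $b(W^k)/R$ is a standard basis vector for odd $k\ge T$, and zero for even $k\ge T$.

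Let $s:=\min\{p,2+\ln m\}$ and define

$$\Phi(x,b):=\frac1s\sin(\sqrt s\,x)\,e^{-\|b\|_s^2},\qquad h(X):=cR^2\,\Phi\Big(\frac{x_1(X)}R,\frac{b(X)}R\Big).$$

We check smoothness. By Fact (ii) in Appendix D, the gradient of $e^{-\|b\|_s^2}$ has dual norm $2\|b\|_se^{-\|b\|_s^2}\le1$. Its local Lipschitz constant is at most

$$e^{-\|b\|_s^2}\big(4\|b\|_s^2+2(s-1)\big)\le2s.$$

Hence $\Phi$ is smooth in the norm $|x|+\|b\|_s$, with an absolute constant. On $\mathbb R^m$ we have $\|\cdot\|_s\le e\|\cdot\|_p$, so the map $X\mapsto(x_1(X),b(X))$ is Lipschitz with an absolute constant. Thus $h$ is $1$-smooth for a small absolute $c$.

On the trajectory,

$$y^k=cRs^{-1/2}K_D^{-1/q}\,e^{-\|b(W^k)/R\|_s^2}\,\mathbf 1_{\mathcal H_1}.$$

Only $K_D$ coordinates are involved, so the tracker is exact. From round $T+1$ on, it sends entries of magnitude $c(1-e^{-1})Rs^{-1/2}K_D^{-1/q}$. Comparing this with $\mu=|\mathcal M|^{-1/q}$ shows that $h$ jams whenever

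$$\gamma\ge\frac{C\sqrt s}{(\tau_P\tau_D)^{1/q}}.\tag{11}$$

**Signal 3: a travelling spike (the $\ell_2$ norm, and setting (b) with $K_P\le r^2$).** For $1\le l\le m$, let

$$B_l:=(2K_P)^{-1/2}\,\operatorname{sign}(Q)\odot(\mathbf 1_{\mathcal M_l}-\mathbf 1_{\mathcal M_{m+l}}),\qquad b_l(X):=\big\langle B_l,\,X-\langle P,X\rangle Q\big\rangle.$$

Both $(B_l)$ and $(K_D^{-1/2}\mathbf 1_{\mathcal H_l})$ are orthonormal families. In setting (b), every linear combination of either family has identical rows, so its nuclear and Euclidean norms agree. By duality, in both cases,

$$\|x(X)\|_2\le\|X\|,\qquad\|b(X)\|_2\le2\|X\|,\qquad\text{where }x:=(x_1,\dots,x_m).$$

Fix a $C^2$ function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-\frac23]$ and $0$ on $[-\frac13,\infty)$. Let $A\in\mathbb R^{m\times m}$ have entries $A_{il}=1/(i-l+\frac12)$. Put $R=m\gamma\nu\sqrt{K_P/2}$ and

$$h(X):=cR^2\sum_{l=1}^m\sin\Big(\frac{(A^\top x(X))_l}R\Big)\,\phi\Big(\frac{b_l(X)}R\Big).$$

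The function $\sum_l\sin(u_l)\phi(v_l)$ has a block-diagonal Hessian with uniformly bounded blocks. The spectral norm of $A$ is at most $\pi$ by Fact (i). So $h$ is $1$-smooth for a small absolute $c$.

*The signal.* In the $\ell_2$ case, and in setting (b) with $\eta=0$, we have $\langle B_l,Q\rangle=0$, and (8) gives

$$b_l(W^k)/R=\big(\lambda_k(l)-\lambda_k(m+l)\big)/m.$$

This quantity is nonnegative before round $m+l$. It becomes $-1$ in round $m+l$, becomes $+1$ in round $2m+l$, and keeps alternating every $m$ rounds.

The values $\phi(b_l(W^k)/R)$ are the same for all small $\eta>0$. Indeed, $b(Q)=0$, so $b(W^k)=b(W^k-X^k)$ is periodic from round $T$ on. There are thus only finitely many values of $b(W^k)/R$ to consider. They are continuous in $\eta$ and do not depend on $\gamma$.

Since $x(W^k)=0$, the gradient $y^k$ is supported on $\mathcal H_1\cup\dots\cup\mathcal H_m$. On $\mathcal H_i$ it has the constant value

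$$\theta\sum_{l=1}^mA_{il}\,\phi\big(b_l(W^k)/R\big),\qquad\theta:=cRK_D^{-1/2}.$$

This value is zero up to round $m$. In round $am+l$, where $a\ge1$ and $1\le l\le m$, it changes by $(-1)^{a+1}\theta A_{il}$.

*The tracker.* We claim that round $am+l$ sends exactly $\mathcal H_l$. Let $\psi(t):=\sum_{u=1}^t1/(u-\frac12)$, and assume the claim for all earlier rounds. Adding up the changes since each group was last sent shows that the residual on $\mathcal H_i$ is $(-1)^{a+1}\theta$ times

$$\begin{cases}-\psi(l-i),&i<l,\\ \psi(i)-\psi(i-l)+\mathbf 1_{\{a\ge2\}}\,\psi(m-i),&i\ge l.\end{cases}$$

The second expression is positive and strictly decreasing in $i$. At $i=l$ it is at least $\psi(l)$, which exceeds $\psi(l-i)$ for every $1\le i<l$. This proves the claim.

For $a\ge2$, the sent entries have magnitude

$$\theta\big(\psi(l)+\psi(m-l)\big)\ge\theta\,\psi(m)\ge\theta\ln(2m+1).$$

Now $m\sqrt{K_P/K_D}\ge c\sqrt{\tau_P\tau_D}$ and $\ln(2m+1)\ge c\log\tau_P$. Also, $\nu/\mu$ equals $1$ in the $\ell_2$ case and $r/2$ in setting (b). So $h$ jams from round $T+1$ whenever

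$$\gamma\ge\frac{C}{\kappa^2\sqrt{\tau_P\tau_D}\,\log\tau_P}.\tag{12}$$

### C.4 Completing the Proofs

*Proof of Theorem 4.* By rescaling, we may take $L=5$. Recall that $\tau_P\le\tau_D$.

In settings (a) and (b), the condition $\gamma\ge C_p/\underline\Gamma$ implies at least one of the applicable conditions (10)–(12). In (11) we use $s\le p$. Lemma 5 then gives the result. For the $\ell_\infty$ norm, use (11) with $s\le C\log\tau_P$.

For Rank$K$, take the $\ell_\infty$ instance with $d=r$ and Signal 2, and compose each $f_j$ with $X\mapsto\operatorname{diag}(X)$. Smoothness is preserved, because $\|\operatorname{diag}(X)\|_\infty\le\|X\|$ and the nuclear norm of a diagonal matrix is the $\ell_1$ norm of its diagonal.

Now $Q$ is an orthogonal projection, padded with zero columns. When $k\gamma Q$ is tracked, the first $T$ truncations select mutually orthogonal $K_P$-dimensional subspaces of its range. These subspaces do not depend on $h$. We take the diagonal in an orthonormal basis adapted to them, which leaves $P$ and $Q$ unchanged.

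In every other truncation, either the input has rank at most $K$ or there is a strict gap after its $K$th singular value. Rank$K$ therefore acts as Top$K$ on the diagonal throughout, and the run reproduces the $\ell_\infty$ instance. ∎

*Proof of Corollary 5.* The upper bound follows from Theorem 1. For the lower bound we distinguish three ranges of $\gamma$. Note that if all $f_j$ depend on a single coordinate $t$, the method reduces to gradient descent in $t$.

*Range $\gamma\ge2/L$.* Take $f_j=Lt^2/2$ and $t^0=2\varepsilon/L$. The initial gap is $2\varepsilon^2/L\le\delta$, and the gradient norm never drops below $2\varepsilon$.

*Range $C_p/(L\underline\Gamma)\le\gamma<2/L$.* Take the instance from the proof of Theorem 4 for stepsize $\gamma L/5$. Replace each $f_j(X)$ by

$$\frac{45\varepsilon^2}L\,f_j\Big(\frac{LX}{15\varepsilon}\Big).$$

The new functions are $L$-smooth, and their run with stepsize $\gamma$ is a rescaling of the original run. All gradient norms along it are at least $3\varepsilon/2$. Since $k_0\le2\tau_D$, the initial gap is at most $C\tau_D\varepsilon^2/L\le\delta$.

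*Range $\gamma<C_p/(L\underline\Gamma)$.* Let each $f_j$ be the Huber function of $t$ with curvature $L$ and maximal slope $2\varepsilon$, started at height $\delta$. It is linear above height $2\varepsilon^2/L\le\delta/2$, and each step within the linear part lowers it by $4\gamma\varepsilon^2$. So at least $\delta/(8\gamma\varepsilon^2)\ge c_p\underline\Gamma L\delta/\varepsilon^2$ rounds are needed. ∎

## D Useful Facts and Lemmas

We use two standard facts.

(i) The matrix with entries $1/(i-l+\frac12)$ has spectral norm at most $\pi$. It is a finite section of the Toeplitz operator with symbol $-\mathrm i\pi e^{\mathrm it/2}$, $t\in[0,2\pi)$.

(ii) For $2\le s<\infty$, the gradient of $\|\cdot\|_s^2$ at $b$ has dual norm $2\|b\|_s$, and this gradient is $2(s-1)$-Lipschitz from $\ell_s$ to its dual (Ball et al., 1994).

In the next two lemmas, $V\in\mathbb R^d$ lists the $q$-variations of the coordinates of $y^0,\dots,y^\ell\in\mathbb R^d$, where $\ell\ge1$.

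**Lemma 6.** *For every $q\in[1,\infty]$,*

$$\|V\|_q\le2\sum_{m\le\ell\text{ dyadic}}\Big(\sum_{u=1}^{\lfloor\ell/m\rfloor}\|y^{um}-y^{(u-1)m}\|_q^q\Big)^{1/q}.$$

*Proof.* Every interval with integer endpoints splits into intervals $[(u-1)m,um]$ with $m$ dyadic, using at most two of each length. Nonoverlapping intervals use distinct pieces. Minkowski's inequality therefore proves the claim for $d=1$. A second application, over the coordinates, gives the general case. ∎

**Lemma 7.** *Let $1\le p<q\le\infty$ and $0=w_0\le\dots\le w_\ell$. If $\|y^b-y^a\|_q\le(w_b-w_a)^{1/p}$ for all $a<b$, then*

$$\|V\|_q\le\frac{12\,w_\ell^{1/p}}{1-2^{1/q-1/p}}.$$

*Proof.* We may assume $w_\ell>0$, and by scaling that $w_\ell=\ell$. Place $y^a$ at the new time $t_a:=a+\lfloor w_a\rfloor\in\{0,\dots,2\ell\}$. These times are strictly increasing, and $t_b-t_a\ge w_b-w_a$ for $a<b$.

Fill in the remaining integer times by linear interpolation, which does not decrease $V$. Any time interval of length $m$ splits into at most three parts. Each part either joins two original points or lies within one linear segment. The increment over the interval therefore has norm at most $3m^{1/p}$. Lemma 6 gives

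$$\|V\|_q\le6\sum_{m\le2\ell\text{ dyadic}}(2\ell/m)^{1/q}m^{1/p}\le\frac{6\,(2\ell)^{1/p}}{1-2^{1/q-1/p}},$$

which implies the claim. ∎
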